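# Minimax Bias Covariate Balancing for the Local Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate balancing estimator of the local average treatment effect divides two statistics whose expectations have the correct ratio under constant complier effects. The estimator itself remains biased. This paper determines how small the bias of any estimator can be in that model, conditional on covariates and instruments. Suppose $n_1$ units are encouraged and their expected share of compliers is at least $\gamma$. Under one-sided noncompliance the smallest worst-case bias is $\{(1-\gamma)e^{-\omega\gamma}\}^{n_1}$, up to a factor of eight, where $\omega=0.278\ldots$ solves $\omega e^{\omega}=1/e$. This holds in finite samples. A closed-form adjustment of the balancing weights attains the bound, keeps exact balance, uses no outcome data, and preserves semiparametric efficiency. Under two-sided noncompliance the same bound is attainable given enough controls, but for small $\gamma$ only with exponentially large variance. Without such variance, the optimal bias is $\exp\{-(\pi^2/8+o(1))N\}$, where $N$ is a concentration parameter of order $n\gamma^2$. Exactly balancing weights attain this bound as well.

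## 1 Introduction

Instrumental variable methods divide an estimated reduced form by an estimated first stage. For the local average treatment effect (LATE) of Imbens and Angrist (1994), Heiler (2020) estimates both with inverse probability weights that balance chosen functions of the covariates exactly. If complier effects are constant and the balanced functions span certain conditional means, the expectations of his numerator and denominator have the correct ratio. Compliance may vary freely with the covariates. The division still creates a bias, and he closes by proposing a search for balancing constraints aimed at the ratio itself. This paper asks where that search has to end. How small can the bias of *any* estimator be in this model, and can weights that ignore the outcome reach the limit?

The main observation is that ratio bias arises because each unit's treatment enters its own weight through the denominator. The treatments of other units are harmless. If the weights balance the covariates and no weight depends on the unit's own treatment, then the relative bias is the amount by which the expected weighted sum of treatments differs from one. That amount can be made exponentially small.

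We obtain three results.

1. Under one-sided noncompliance we find the minimax bias up to a factor of eight, and attain it with an explicit estimator that is first-order equivalent to Heiler's.
2. The same bound holds under two-sided noncompliance if there are enough controls.
3. Once exponentially large variances are excluded, the two cases separate. For a small complier share $\gamma$, the optimal exponent is of order $n\gamma$ under one-sided and $n\gamma^2$ under two-sided noncompliance. We find the sharp constant in both.

The lower bounds cover nonlinear estimators that use the outcome in any way.

The balancing weights come from Imai and Ratkovic (2014) and Zhao (2019). Słoczyński et al. (2025) study their normalization for the LATE, and Pashley et al. (2024) examine how post-stratification affects ratio bias. The classical analysis of Nagar (1959) and the correction of Fuller (1977) concern the term of order $1/n$. Hirano and Porter (2015) rule out unbiased estimation with an unrestricted first stage. The closest result is due to Andrews and Armstrong (2017). With a known first-stage sign and normal errors of known variance, they construct an exactly unbiased estimator and show that its variance is necessarily infinite. For other error laws, and hence for binary treatments, their guarantee concerns only the mean of the limit distribution. Müller and Wang (2019) compute nearly unbiased estimators numerically in other models. To our knowledge, the minimax bias for the LATE has not been determined before.

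Several tools are borrowed. Leaving out the own observation is the idea behind jackknife instrumental variables (Angrist et al., 1999). Adding one to a binomial denominator is a classical way to obtain exponentially small bias (see Chao and Strawderman, 1972). Bounding bias through polynomial approximation and complex analysis is familiar from functional estimation (Lepski et al., 1999; Polyanskiy et al., 2017).

Section 2 states the model and Section 3 the estimator. Section 4 gives its properties, Section 5 treats two-sided noncompliance, and Section 6 concludes. Proofs are in the Appendix.

## 2 Identification and Balancing

We observe i.i.d. data $(Y_i,D_i,Z_i,X_i)$, $i=1,\dots,n$, with binary instrument $Z_i$, binary treatment $D_i=D_i(Z_i)$ and outcome $Y_i=Y_i(D_i)$. Let $I_z=\{i:Z_i=z\}$ and $n_z=|I_z|$. We call units in $I_1$ encouraged and units in $I_0$ controls. The balanced functions $\phi_i=\phi(X_i)\in\mathbb R^r$ include a constant. Let $c(x)$ and $\tau(x)$ be the share of compliers and their average effect at $X_i=x$, and write $c_i=c(X_i)$.

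- *A.1) (Instrument) $(Y_i(0),Y_i(1),D_i(0),D_i(1))$ is independent of $Z_i$ given $X_i$, $D_i(1)\ge D_i(0)$, and $0<P(Z_i=1|X_i)<1$.*
- *A.2) (Span) $E[D_i(0)|X_i]$, $E[Y_i(0)|X_i]$ and $E[D_i(0)(Y_i(1)-Y_i(0))|X_i]$ are linear in $\phi_i$.*
- *A.3) (Constant Complier Effects) $\tau(x)=\tau$.*
- *A.4) (Scale) $|Y_i(d)|\le1$ and $|\tau|\le1$.*

A.2 and A.3 are the conditions of Proposition 4.1 in Heiler (2020) for $z=0$. A.4 fixes the units in which worst-case bias is measured.

We condition throughout on the design $W=(X_i,Z_i)_{i\le n}$ and omit it from the notation. The units remain independent, and A.1 and A.2 give vectors $\alpha,\beta$ with

$$E[D_i]=\phi_i'\alpha+Z_ic_i,\qquad E[Y_i]=\phi_i'\beta+Z_ic_i\tau(X_i).\tag{2.1}$$

Let $\mathcal M$ be the set of laws satisfying A.1–A.4, where $c\equiv0$ is allowed. For $0<\gamma<1$ put $k=n_1\gamma$ and define

$$\mathcal M(\gamma)=\Big\{P\in\mathcal M:\sum_{i\in I_1}c_i\ge k\Big\},\qquad \mathcal M_1(\gamma)=\{P\in\mathcal M(\gamma):D_i(0)=0\}.$$

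Thus $k$ is a lower bound on the expected number of encouraged compliers, and $\mathcal M_1(\gamma)$ imposes one-sided noncompliance.

Heiler's inverse probability weights $\hat w_i\ge1$ are functions of $W$. With $\hat a_i=(2Z_i-1)\hat w_i$, his balancing condition and estimator are

$$\sum_i\hat a_i\phi_i=0,\qquad \hat\tau=\frac{\sum_i\hat a_iY_i}{\sum_i\hat a_iD_i}.\tag{2.2}$$

We consider designs in which these weights exist and the controls' $\phi_i$ span $\mathbb R^r$.

To see the remaining bias, take $\phi=1$, $D_i(0)=0$ and $c_i=\gamma$. Let the outcome be one for never-takers and zero for compliers, so that $\tau=0$. Given that $S>0$ units are treated, $\hat\tau$ has mean $k/S-1$. Its bias on the event $S>0$ is therefore $(1-\gamma)/k$ to first order.

## 3 The Leave-One-Out Balancing Estimator

Sections 3 and 4 assume one-sided noncompliance. Let $S=\sum_{I_1}D_i$ and $S_w=\sum_{I_1}\hat w_iD_i$. Let $\hat\beta$ be the $\hat w$-weighted least squares coefficient of $Y_i$ on $\phi_i$ among the controls. Their weighted residuals sum to zero, so (2.2) gives

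$$\hat\tau=\sum_{i\in I_1}\frac{\hat w_i}{S_w}(Y_i-\phi_i'\hat\beta).\tag{3.1}$$

We compute each unit's weight as if that unit had been treated. Let $\omega=0.27846\ldots$ solve $\omega e^\omega=1/e$. For $0\le\rho\le\omega$, define

$$\tilde\tau_\rho=\sum_{i\in I_1}\tilde w_i(Y_i-\phi_i'\hat\beta),\qquad \tilde w_i=\frac{\hat w_i\{1-(-\rho)^{S+1-D_i}\}}{S_w+\hat w_i(1-D_i)}.\tag{3.2}$$

The estimator is defined even if nobody is treated. It is linear in the outcomes, with coefficients that depend only on $W$ and the treatments. It returns zero if the outcome is replaced by a component of $\phi_i$, so these coefficients balance $\phi$ exactly. For $\rho=0$, the only change to (3.1) is that each untreated unit's weight is multiplied by $S_w/(S_w+\hat w_i)$.

The weight $\tilde w_i$ is positive and does not depend on $D_i$. With the convention $0^0=1$, we also have

$$\sum_{i\in I_1}\tilde w_iD_i=1-(-\rho)^S.\tag{3.3}$$

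A positive $\rho$ lets samples with one treated unit compensate for samples with none.

## 4 Statistical Properties of the Estimator

### 4.1 Exact Finite Sample Bias

**Proposition 4.1.** *Under A.1, A.2, integrable outcomes and one-sided noncompliance,*

$$E[\tilde\tau_\rho]=\sum_{i\in I_1}q_i\tau(X_i),\qquad q_i=c_iE[\tilde w_i]\ge0,\qquad \sum_{i\in I_1}q_i=1-\prod_{i\in I_1}\{1-(1+\rho)c_i\}.$$

*If A.3 holds as well, then*

$$E[\tilde\tau_\rho]-\tau=-\tau\prod_{i\in I_1}\{1-(1+\rho)c_i\}.\tag{4.1}$$

The bias (4.1) does not depend on the number of covariates, on the instrument propensity score, or on the strength of selection on unobservables. It is exactly zero when $\tau=0$, as in the example of Section 2. With heterogeneous effects, the finite sample mean is still a nonnegative combination of conditional LATEs, and its total weight is exponentially close to one.

### 4.2 Minimax Bias

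For $\rho=0$ the relative bias is the probability that nobody is treated, which is at most $(1-\gamma)^{n_1}$. One might expect this to be optimal, since such a sample contains no treated outcome. It can be improved by a further exponential factor. Let

$$B(\gamma)=\{(1-\gamma)e^{-\omega\gamma}\}^{n_1}.$$

**Theorem 4.1 (Minimax Bias).** *For $\rho=\omega(1-\gamma)$,*

$$\sup_{\mathcal M_1(\gamma)}|E[\tilde\tau_\rho]-\tau|\le B(\gamma).$$

*If the $X_i$, $i\in I_1$, are distinct and $k=n_1\gamma$ is an integer, then every estimator $T$ satisfies*

$$\sup_{\mathcal M_1(\gamma)}|E[T]-\tau|\ge B(\gamma)/8.$$

Using outcomes to choose the weights, or abandoning weighting altogether, can therefore improve the worst-case bias by at most a factor of eight. For $n_1=100$ and $\gamma=0.2$ we have $B(\gamma)<10^{-12}$, while the first-order bias of $\hat\tau$ in Section 2 is $0.04$.

If $\gamma$ is unknown one can take $\rho=\omega$. The proof shows that the absolute bias is then at most $|\tau|\exp\{-(1+\omega)\sum_{I_1}c_i\}$. This has the optimal exponent $1.278\ldots\times k$ as $\gamma\to0$.

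The lower bound exploits the freedom that Heiler's model leaves in $c(x)$. The difficult first stages make $j$ units certain compliers and spread the remaining $k-j$ expected compliers evenly. No estimator can do much better than (3.2) against all $j$ at once.

### 4.3 Large Sample Properties

Let $\bar w=\max_i\hat w_i$, and let $\Lambda$ be the smallest number with $\sum_{I_1}\phi_i\phi_i'\preceq\Lambda\sum_{I_0}\phi_i\phi_i'$.

**Proposition 4.2.** *In every sample with no treated controls and $S\ge1$,*

$$|\tilde\tau_\rho-\hat\tau|\le\frac{2\bar w^2(1+\sqrt{\Lambda\bar w})}{S^2}\Big(n\sum_iY_i^2\Big)^{1/2}.$$

The inequality does not use A.2–A.4. It gives $\tilde\tau_\rho-\hat\tau=O_p(1/n)$ whenever $\bar w$, $\Lambda$, $n/S$ and $n^{-1}\sum_iY_i^2$ are bounded in probability. This is the case in the series setting of Theorem 4.1 in Heiler (2020). There the scores are estimated uniformly consistently, overlap is strong, and the Gram matrices converge (Newey, 1997). Hence $\tilde\tau_\rho$ inherits asymptotic normality and semiparametric efficiency under heterogeneous effects, and the same standard errors apply.

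## 5 Extensions to Two-sided Noncompliance

### 5.1 Unrestricted Variance

With always-takers, the first stage contains the unknown term $\phi_i'\alpha$. A signed mixture of pair matchings removes it exactly.

**Theorem 5.1.** *Suppose that the $X_i$, $i\in I_1$, are distinct, that $k$ is an integer, that $n_0\ge n_1$, and that the $\phi_i$ of any $n_0-n_1+1$ controls span $\mathbb R^r$. Then*

$$B(\gamma)/8\le\inf_T\sup_{\mathcal M(\gamma)}|E[T]-\tau|\le B(\gamma).$$

For $\phi_i$ in general position, the requirement on the controls is $n_0\ge n_1+r-1$. Always-takers then leave the minimax bias essentially unchanged. Their cost appears in the variance.

### 5.2 Subexponential Variance

Consider a sequence of designs and bounds $\gamma=\gamma_n$ such that, for a constant $C$:

- *B.1) $r$ is fixed, $\sup_x\|\phi(x)\|\le C$ and $\bar w\le C$.*
- *B.2) $n_1\ge n/C$, and the smallest eigenvalue of $\sum_{I_0}\phi_i\phi_i'$ is at least $n/C$.*
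- *B.3) $\gamma\to0$ and $n\gamma^2\to\infty$.*

B.3 restricts only the lower bound $\gamma$, so $\mathcal M(\gamma)$ also contains strong first stages. Define

$$Q=\min\Big\{\sum_ia_i^2:\ \sum_ia_i\phi_i=0,\ a_i\ge1\text{ for }i\in I_1\Big\},\qquad N=\frac{4k^2}{Q}.\tag{5.1}$$

This is a quadratic counterpart of the dual problem for the balancing weights. Since $\hat a$ is feasible, $n_1\le Q\le C^2n$, and so $N$ is of order $n\gamma^2$. Without covariates, $N=4\gamma^2n_0n_1/n$. This is the first-stage concentration parameter when the treatment has variance $1/4$.

**Theorem 5.2 (Optimal Bias under a Variance Constraint).** *Assume B.1–B.3.*

1. *Every sequence of estimators with $\sup_{\mathcal M}E[T^2]\le e^{o(N)}$ satisfies*
$$\sup_{\mathcal M(\gamma)}|E[T]-\tau|\ge\exp\{-(\pi^2/8+o(1))N\}.$$
2. *There is an estimator $\check\tau$ with $\sup_{\mathcal M}E[\check\tau^2]\le e^{o(N)}$ and*
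$$\sup_{\mathcal M(\gamma)}|E[\check\tau]-\tau|\le\exp\{-(\pi^2/8+o(1))N\}.$$
*It is linear in the outcomes, with weights that use no outcome data and balance $\phi$ exactly.*
3. *Let $\bar g=\sum_{I_1}\hat w_ic_i$. Uniformly on $\mathcal M(\gamma)$,*
$$\check\tau-\tau=\bar g^{-1}\sum_i\hat a_i(Y_i-\tau D_i)+o_{L^2}(\sqrt n/\bar g).$$

The leading term in part 3 is also that of $\hat\tau-\tau$, because $\sum_i\hat a_iD_i=\bar g(1+O_p(N^{-1/2}))$. Optimal bias is therefore compatible with the first-order behavior of Heiler's estimator.

Since $k/N\to\infty$, part 1 shows that no estimator attaining Theorem 5.1 can meet the variance constraint. Under one-sided noncompliance, in contrast, $|\tilde\tau_\rho|=O(n)$ by A.4, B.1 and B.2. There the constraint costs nothing as soon as $N/\log n\to\infty$.

## 6 Concluding Remarks

Covariate balance can be combined with leave-one-out use of the treatment data to reach the smallest bias the model permits. Outcome data are not needed for the weights.

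The bias bounds rely on the span conditions and on constant complier effects. The lower bounds are conditional on the design, and they do not exclude a smaller bias after averaging over designs. Theorem 5.2 is asymptotic and does not give the sharp exponent for fixed $\gamma$. The estimators of Section 5 establish attainability, and we have not examined their numerical performance.

## Appendix

### Proof of Proposition 4.1

The weight $\tilde w_i$ depends only on the treatments of the other encouraged units. It is therefore independent of $(Y_i,D_i,\hat\beta)$. By (2.1), $E[\hat\beta]=\beta$ and

$$E[\tilde w_i(Y_i-\phi_i'\hat\beta)]=E[\tilde w_i]\,c_i\tau(X_i).$$

Also $q_i=E[\tilde w_iD_i]$. Taking expectations in (3.3) gives the formula for $\sum q_i$, because $E[(-\rho)^{D_i}]=1-(1+\rho)c_i$. ∎

### Proof of Theorem 4.1

In this proof only, write $n$ for $n_1$. Sums and products over $i$ run over $I_1$.

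**Upper bound.** We have $|x|\le e^{x-1}$ for all $x\ge-\omega$. This is standard for $x\ge0$. On $[-\omega,0]$ it follows from $|x|\le\omega=e^{-\omega-1}$.

Apply it to $x_i=\{1-(1+\rho)c_i\}/(1-\gamma)\ge-\omega$. Since $\sum c_i\ge k$,

$$\sum_i(x_i-1)=\frac{k-(1+\rho)\sum_ic_i}{1-\gamma}\le-\omega k.$$

The product in (4.1) is thus at most $(1-\gamma)^ne^{-\omega k}$ in absolute value. The statement for $\rho=\omega$ follows by taking $x_i=1-(1+\omega)c_i$.

**Reduction to a polynomial.** Let $\delta$ be the worst-case bias of $T$. For $c\in[0,1]^n$, consider the two laws with $D_i(0)=0$, $Y_i(0)=0$, $Y_i(1)=\pm1$ and compliance probabilities $c_i$. Every such $c$ is possible because the $X_i$ are distinct. Put

$$R(c)=1-\tfrac12(E_{c,+}[T]-E_{c,-}[T]).$$

This function is affine in each $c_i$. We have $R(0)=1$, as the observed laws coincide at $c=0$. We also have $|R(c)|\le\delta$ if $\sum c_i\ge k$.

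Averaging $R$ over permutations preserves these properties. We may therefore write $R(c)=\sum_s\xi_sP_c(S=s)$, where $\xi_s$ is the value at a vertex with $s$ ones. Then $\xi_0=1$ and $|\xi_s|\le\delta$ for $s\ge k$. Consequently

$$\Big|\sum_{s<k}\xi_sP_c(S=s)\Big|\le2\delta\qquad\text{if }\sum_ic_i\ge k.\tag{P1}$$

Let $F(x)=\sum_{s<k}\binom ns\xi_sx^s$. For $0\le j<k$, set $j$ coordinates of $c$ to one and the others to $(k-j)/(n-j)$. The latter have odds $x_j=(k-j)/(n-k)$. Since

$$F^{(j)}(x)=\frac{n!}{(n-j)!}\sum_{l<k-j}\binom{n-j}{l}\xi_{j+l}x^l,$$

inequality (P1) becomes

$$|F^{(j)}(x_j)|\le2\delta\,\frac{n!}{(n-j)!}\Big(\frac{n-j}{n-k}\Big)^{n-j}.$$

**Interpolation.** The $x_j$ are equally spaced, so Abel's interpolation formula applies:

$$F(x)=\sum_{j<k}\frac{(x-x_0)(x-x_j)^{j-1}}{j!}F^{(j)}(x_j).$$

Indeed, the $l$th derivative of the $j$th basis polynomial at $x_l$ is one if $l=j$ and zero otherwise. Evaluating at $x=0$ gives

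$$1\le2\delta(1-\gamma)^{-n}\sum_{j<k}\frac{k(k-j)^{j-1}}{j!}\cdot\frac{n!\,(n-j)^{n-j}}{(n-j)!\,n^n}.$$

The sequence $m!\,e^m/m^{m+1/2}$ is decreasing. The last fraction is therefore at most $e^{-j}\sqrt{n/(n-j)}\le e^{-j}\sqrt{k/(k-j)}$.

Let $K_l$ be the partial sums of independent Poisson$(\omega)$ variables. For $l=k-j$, the identity $e^{-1}=\omega e^\omega$ gives $l^je^{-j}/j!=e^{\omega k}P(K_l=j)$. Hence

$$1\le\frac{2\delta}{B(\gamma)}\sum_{l=1}^k(k/l)^{3/2}P(l+K_l=k).$$

The events $\{l+K_l=k\}$ are disjoint, and on each of them $k/l=1+K_l/l$. The sum is thus at most $E[\sup_l(1+K_l/l)^{3/2}]$. Doob's inequality for the reverse martingale $K_l/l-\omega$ yields

$$\big\|\sup_l(1+K_l/l)\big\|_{L^2}\le1+\omega+2\sqrt\omega=(1+\sqrt\omega)^2.$$

So the sum is at most $(1+\sqrt\omega)^3<4$, and $\delta\ge B(\gamma)/8$. ∎

### Proof of Proposition 4.2

Since $S_w\ge S$ and $\rho^S\le1/S$,

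$$|\tilde w_i-\hat w_i/S_w|\le\hat w_i^2/S_w^2+\hat w_i\rho^S/S_w\le2\bar w^2/S^2.$$

Least squares is a projection, so

$$\sum_{I_1}(\phi_i'\hat\beta)^2\le\Lambda\sum_{I_0}\hat w_i(\phi_i'\hat\beta)^2\le\Lambda\bar w\sum_iY_i^2.$$

Subtract (3.1) from (3.2) and apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 5.1

The lower bound follows from $\mathcal M_1(\gamma)\subset\mathcal M(\gamma)$. For the upper bound, label $I_1=\{1,\dots,n_1\}$ and let $\rho=\omega(1-\gamma)$. For an injection $\sigma:I_1\to I_0$, put

$$T_\sigma=\sum_{i\in I_1}(Y_i-Y_{\sigma(i)})\int_0^{1+\rho}\prod_{j\in I_1\setminus\{i\}}\{1-s(D_j-D_{\sigma(j)})\}\,ds.$$

The factors involve disjoint pairs of units. By (2.1), $E[T_\sigma]=\Psi(\phi_{\sigma(1)},\dots,\phi_{\sigma(n_1)})$ for a function $\Psi$ that is affine in each argument. Because $\phi$ contains a constant, we may take $\Psi$ to be linear in each argument.

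Given $\sigma(1),\dots,\sigma(i-1)$, at least $n_0-n_1+1$ controls remain. Fix a representation of $\phi_i$ as a linear combination of their $\phi_l$. Let $\lambda(\sigma)$ be the product over $i$ of the coefficient on $\phi_{\sigma(i)}$, and set $T=\sum_\sigma\lambda(\sigma)T_\sigma$. Summing successively over $\sigma(n_1),\dots,\sigma(1)$ gives

$$E[T]=\Psi(\phi_1,\dots,\phi_{n_1})=\tau\int_0^{1+\rho}\sum_ic_i\prod_{j\ne i}(1-sc_j)\,ds=\tau-\tau\prod_i\{1-(1+\rho)c_i\}.$$

The product was bounded by $B(\gamma)$ above. ∎

### Proof of Theorem 5.2

Below, $C$ denotes constants that depend only on B.1 and B.2, and inequalities are asserted for large $n$. We write $\mathrm i=\sqrt{-1}$, $h=\pi/2$ and $\ell(t)=\log\{(h+t)/(h-t)\}$. The function $\ell$ is analytic off the real rays $|t|\ge h$. On these rays we use its limit from above. In the upper half-plane,

$$\ell(t)=\mathrm i\pi+\log\frac{t+h}{t-h}.\tag{P2}$$

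Let $a^*$ solve (5.1). The Kuhn–Tucker conditions give a vector $\zeta$ with

$$a_i^*=\phi_i'\zeta+\kappa_i,\qquad \kappa_i=Z_i(1-\phi_i'\zeta)_+.$$

Multiplying by $a_i^*$ and summing gives $Q=\sum_i\kappa_i$. Since $\sum_{I_0}(\phi_i'\zeta)^2\le Q\le Cn$, the quantities $\zeta$, $a_i^*$ and $\kappa_i$ are bounded.

#### Part 1

**A least favorable family.** Let $\eta=1/N$. For $x\ge0$, let the conditional shares of always-takers and compliers be

$$\tfrac12+\frac{xk}{Q}\phi(X)'\zeta\qquad\text{and}\qquad\frac{xk}{Q}(1-\phi(X)'\zeta)_+.$$

Potential outcomes take the values $\pm1$. Given $X$ and the compliance type they have mean zero, except that $Y(1)$ has mean $\pm\eta$ for compliers.

As $k/Q\le\gamma\to0$, these two laws belong to $\mathcal M$ for each fixed $x$ and large $n$. They have $\tau=\pm\eta$ and $\sum_{I_1}c_i=xk$. The probability that $(D_i,Y_i)=(d,y)$ is

$$p_{x,i}(d,y)=\tfrac14\{1+x\psi_i(d,y)\},\qquad\psi_i(d,y)=\frac{2k}{Q}\{(2d-1)a_i^*\pm\eta\kappa_i\,d\,y\}.$$

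Here $\sum_{d,y}\psi_i=0$, $\max_i|\psi_i|\to0$ and $\frac14\sum_i\sum_{d,y}\psi_i^2=(1+o(1))N$.

The expectations $m_\pm(x)=E_{x,\pm}[T]$ are polynomials in $x$. For complex $z$ and fixed $x\ge0$, the Cauchy–Schwarz inequality gives

$$|m_\pm(z)|^2\le E_{x,\pm}[T^2]\prod_i\sum_{d,y}\frac{|p_{z,i}|^2}{p_{x,i}}\le\exp\{o(N)+(1+o(1))N|z-x|^2\},$$

uniformly in $z$.

Suppose that the worst-case bias is at most $e^{-\mu N}$ along a subsequence. We show that $\mu\le h^2/2=\pi^2/8$. Put

$$R_n=1-\frac{m_+-m_-}{2\eta},\qquad U_n=N^{-1}\log|R_n|.$$

Then $U_n$ is subharmonic, $U_n(0)=0$ and $U_n(z)\le1+|z|^2$. Along the subsequence,

$$\limsup U_n(z)\le\tfrac12|z-x|^2\quad(x\ge0),\qquad\limsup U_n(x)\le-\mu\quad(x\ge1).\tag{P3}$$

**A change of variable.** Let $f(t)=t\ell(t)/\pi-\mathrm it$. For real $|s|<h$ we have $\operatorname{Re}f(s)\ge0$ and $\operatorname{Im}f(s)=-s$. For real $|s|>h$, (P2) gives

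$$f(s)=\frac s\pi\log\frac{s+h}{s-h}\ge\frac{2h}\pi=1.$$

Set $V_n=U_n\circ f$ and $V=\limsup V_n$. By (P3), $V(s)\le\bar V(s)$ on the real line, where $\bar V(s)=s^2/2$ for $|s|<h$ and $\bar V(s)=-\mu$ for $|s|>h$.

In the closed upper half-plane, $f$ is bounded apart from logarithmic singularities at $\pm h$. Apply the Poisson inequality to $V_n$ on $\operatorname{Im}t>\delta$, let $\delta\to0$, and then let $n\to\infty$. The bound $V_n\le1+|f|^2$ provides an integrable majorant, so Fatou's lemma applies to both limits. We obtain

$$V(t)\le\frac{\operatorname{Im}t}{\pi}\int_{\mathbb R}\frac{\bar V(s)}{|s-t|^2}\,ds\qquad(\operatorname{Im}t>0).$$

For fixed $0<\vartheta<\pi$ we have $|s-\varrho e^{\mathrm i\vartheta}|\ge|s|\sin\vartheta$. Dominated convergence gives

$$\limsup_{\varrho\to0}\frac{V(\varrho e^{\mathrm i\vartheta})}{\varrho}\le\frac{\sin\vartheta}{\pi}\int_{\mathbb R}\frac{\bar V(s)}{s^2}\,ds=\frac{\sin\vartheta}{\pi}\Big(h-\frac{2\mu}h\Big).$$

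On the whole circle $|t|=\varrho\le1$, (P3) with $x=0$ gives $V\le|f|^2/2\le C\varrho^2$. The mean value inequality, $V_n(0)=0$ and Fatou's lemma give $\int_0^{2\pi}V(\varrho e^{\mathrm i\vartheta})\,d\vartheta\ge0$. Divide by $\varrho$ and let $\varrho\to0$. A last application of Fatou's lemma yields $h-2\mu/h\ge0$. ∎

#### Parts 2 and 3

**Balanced blocks.** Set

$$m=\lceil\gamma^{-1/3}\rceil,\qquad\epsilon=\gamma^{1/3}+N^{-1/2},\qquad\theta=N/k\le4\gamma.$$

Then $\epsilon\to0$, $1/m\le\epsilon$, $\theta m/\epsilon\to0$, $m/k\to0$ and $\theta^2Q/4=N$.

The Steinitz lemma states that vectors in the unit ball of $\mathbb R^d$ with sum zero can be ordered so that all partial sums have norm at most $d$ (Grinberg and Sevast'yanov, 1980). Apply it to the bounded vectors

$$\Big(a_i^*\phi_i,\ \hat a_i\phi_i,\ (1-Z_i)\phi_i\phi_i'-n^{-1}\sum_{l\in I_0}\phi_l\phi_l'\Big).$$

Cut the ordering into consecutive blocks $\mathcal B_j$ with sizes between $m$ and $2m$. In every block, the imbalances of $a^*$ and $\hat a$ are $O(1)$. The controls' Gram matrix $\Sigma_j=\sum_{\mathcal B_j\cap I_0}\phi_i\phi_i'$ has smallest eigenvalue at least $m/C$.

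Define $a$ by subtracting $\phi_i'\Sigma_j^{-1}\sum_{l\in\mathcal B_j}a_l^*\phi_l$ from $a_i^*$ for each control $i\in\mathcal B_j$. Define $b$ from $\hat a$ in the same way. Both vectors balance $\phi$ within every block. Their entries are unchanged on $I_1$ and change by $O(1/m)$ on $I_0$. Moreover,

$$\sum_ia_i^*(a_i-a_i^*)=\zeta'\sum_i\phi_i(a_i-a_i^*)=0,$$

so that $\|a\|^2\le Q(1+C\epsilon^2)$.

**The estimator.** For $u\in\mathbb C^n$ that balances $\phi$ in every block, let

$$\Delta_j(u)=\sum_{\mathcal B_j}u_iY_i,\qquad\Gamma_j(u)=\sum_{\mathcal B_j}u_iD_i,\qquad g_j(u)=\sum_{\mathcal B_j\cap I_1}u_ic_i.$$

By (2.1), $E[\Gamma_j(u)]=g_j(u)$, and $e_j(u)=\Delta_j(u)-\tau\Gamma_j(u)$ has mean zero. For two such vectors $u$ and $u+v$, put

$$A(u,u+v)=\int_0^1\sum_j\Delta_j(v)\prod_{l\ne j}\{1-\Gamma_l(u+sv)\}\,ds.$$

Let $\Pi(u)=\prod_j\{1-\Gamma_j(u)\}$ and $J(u,v)=\sum_je_j(v)\prod_{l\ne j}\{1-\Gamma_l(u)\}$. Then

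$$A(u,u+v)=\tau\{\Pi(u)-\Pi(u+v)\}+\int_0^1J(u+sv,v)\,ds,\tag{P4}$$

and $E[J]=0$ by independence of the blocks. Next define

$$G(t)=-\frac{t^2}2-\frac{\mathrm it}2+\frac{\mathrm i}{2\pi}(h^2-t^2)\ell(t),\qquad\nu(t)=\frac{e^{NG(t)}}{\int_{-h}^he^{NG(s)}\,ds}.$$

On $[-h,h]$ we have $\operatorname{Re}G=-t^2/2$, and near zero $G(t)=-t^2/2+O(|t|^3)$. After rescaling by $\sqrt N$, dominated convergence shows that the denominator is asymptotic to $\sqrt{2\pi/N}$. In particular, $|\nu(t)|\le C\sqrt Ne^{-Nt^2/2}$ on $[-h,h]$.

With $u_t=\theta(\epsilon b-\mathrm ita)$, the estimator is

$$\check\tau=A(0,u_0)+\int_{-h}^hA(u_0,u_t)\,\nu(t)\,dt.\tag{P5}$$

It is real, because replacing $t$ by $-t$ conjugates the integrand. In each block its outcome weights are a linear combination of $a$ and $b$, with coefficients that depend only on $W$ and the treatments in other blocks. They therefore balance $\phi$ exactly.

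**Bias.** By (P4),

$$E[\check\tau]-\tau=-\tau\int_{-h}^h\prod_j\{1-g_j(u_t)\}\,\nu(t)\,dt.\tag{P6}$$

Let $k_j=\sum_{\mathcal B_j\cap I_1}c_i\le2m$ and fix $L>2h$. On $I_1$ the entries of $a$ and $b$ lie in $[1,C]$. For $|t|\le L$ and $\operatorname{Im}t\ge0$, it follows that

$$\operatorname{Re}g_j(u_t)\ge\theta(\epsilon+\operatorname{Im}t)k_j,\qquad|g_j(u_t)|^2\le CL^2\theta^2mk_j\le\theta\epsilon k_j.\tag{P7}$$

We have $|1-z|^2\le\exp(-2\operatorname{Re}z+|z|^2)$, and $\theta\sum_jk_j\ge N$ on $\mathcal M(\gamma)$. The product in (P6) is thus at most $e^{-N\operatorname{Im}t}$ in modulus. The integrand is then at most $C\sqrt N\exp\{N\operatorname{Re}(G(t)+\mathrm it)\}$. By (P2),

$$G(t)+\mathrm it=-\frac{h^2}2+\mathrm i\Big\{\frac t2+\frac{h^2-t^2}{2\pi}\log\frac{t+h}{t-h}\Big\}.$$

The term in braces is real for real $|t|>h$. It is $O(1/|t|)$ at infinity because $h=\pi/2$.

The integrand in (P6) is analytic in the upper half-disc of radius $L$ and continuous on its closure. We may therefore replace $[-h,h]$ by the rest of the boundary of that half-disc. This gives

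$$\sup_{\mathcal M(\gamma)}|E[\check\tau]-\tau|\le CL\sqrt N\exp\{-N(h^2/2-C/L)\}.$$

Since $L$ is arbitrary, the bias bound follows.

**Second moments.** Let $u=u_t$ with $t\in[-h,h]$, or $u=su_0$ with $s\in[0,1]$. The bounds (P7) hold throughout $\mathcal M$ and imply $|g_j(u)|^2\le\operatorname{Re}g_j(u)\le1$. Writing $\|\cdot\|_j$ for the Euclidean norm on block $j$,

$$E|1-\Gamma_j(u)|^2\le\exp\{-\operatorname{Re}g_j(u)+\|u\|_j^2/4\}.$$

Also $E|e_j(v)|^2\le4\|v\|_j^2$ and $|E[e_j(v)\overline{\Gamma_j(u)}]|\le\|v\|_j\|u\|_j$. In the expansion of $E|J|^2$, each diagonal term contains one such variance and each off-diagonal term two such covariances. The product of the remaining factors is at most $e^2H(u)$, where

$$H(u)=\exp\Big\{-\sum_j\operatorname{Re}g_j(u)+\|u\|^2/4\Big\}.$$

Hence

$$E|\Pi(u)|^2\le H(u),\qquad E|J(u,v)|^2\le C\|v\|^2(1+\|u\|^2)H(u).\tag{P8}$$

For real $|t|\le h$ we have $\|u_t\|^2/4\le N(t^2+C\epsilon^2)$ and $\sum_j\operatorname{Re}g_j(u_t)=\epsilon\theta\bar g$. The factor $e^{Nt^2/2}$ in $H(u_t)^{1/2}$ cancels against $|\nu(t)|$. By (P4), (P8) and Minkowski's inequality, both $\Pi(u_0)$ and the integral in (P5) have $L^2$ norm at most

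$$CN^{3/2}\exp\{C\epsilon^2N-\epsilon\theta\bar g/2\}.\tag{P9}$$

Similarly, $\|A(0,u_0)\|_{L^2}\le CNe^{C\epsilon^2N}$. Thus $\sup_{\mathcal M}E[\check\tau^2]\le e^{o(N)}$, which completes part 2.

**Linear representation.** Take any sequence of laws in $\mathcal M(\gamma)$ and write $\bar g=xk$, so that $x\ge1$. Then (P9) is at most $CN^{3/2}e^{-x\sqrt N/4}$. This is $o(\sqrt n/\bar g)$, because $\sqrt n/\bar g$ is of order $1/(x\sqrt N)$. By (P4) and a change of variable,

$$\check\tau-\tau=\bar g^{-1}\int_0^{\epsilon\theta\bar g}J(yb/\bar g,b)\,dy+o_{L^2}(\sqrt n/\bar g).$$

For $u=yb/\bar g$ in this range, $\sum_jg_j(u)=y$ and $\|u\|^2\le C\epsilon y$. So (P8) gives

$$\|J(u,b)\|_{L^2}\le C\sqrt{n(1+y)}\,e^{-y/4}.$$

For fixed $y$ we have $\|u\|^2\le Cy^2/N\to0$ and $\max_jg_j(u)\le Cym/k\to0$. Uniformly in $j$, therefore,

$$\prod_{l\ne j}E[1-\Gamma_l(u)]\to e^{-y},\qquad\prod_{l\ne j}E[(1-\Gamma_l(u))^2]\to e^{-2y}.$$

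The off-diagonal terms of $E[J^2]$ sum to $O(n\|u\|^2)=o(n)$. With $M=\sum_je_j(b)$ we have $E[M^2]=O(n)$, and

$$E[J^2]=e^{-2y}E[M^2]+o(n),\qquad E[JM]=e^{-y}E[M^2]+o(n).$$

Hence $\|J-e^{-y}M\|_{L^2}=o(\sqrt n)$. As $\epsilon\theta\bar g\ge\sqrt N\to\infty$, dominated convergence shows that the integral equals $M+o_{L^2}(\sqrt n)$.

Finally, $M-\sum_i\hat a_i(Y_i-\tau D_i)$ has mean zero by balance and variance $O(n/m^2)=o(n)$. This proves part 3. ∎
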